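\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}

\title{\bf The discrepancy that stable algorithms can find\\ in Monte Carlo point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Aistleitner and Hofer, $N$ random points in $[0,1]^s$ have star-discrepancy at most $c(q)\sqrt{s/N}$ with probability at least $q$. We ask how much discrepancy can actually be exhibited when $s\to\infty$ and $N/s\to\infty$. Call an algorithm stable if resampling $o(N)$ points changes its output box by a set of volume $o(1)$. We determine the exact threshold $\gamma^*\sqrt{s/N}$ for the local discrepancy which stable algorithms can find. The number $\gamma^*$ is the value of a control problem for the two-parameter Brownian sheet. It can be approached in linear time with any prescribed probability $q<1$, and no stable algorithm exceeds it, whatever its running time. We show that $\gamma^*>0.805$, whereas in the same regime the star-discrepancy is at most $0.858\sqrt{s/N}$ with probability tending to one. Thus $c(q)$ cannot be lowered to $0.805$ for any $q$, and 93\% of the star-discrepancy can be found in linear time. For boxes of a fixed volume $v$, stable algorithms miss the optimum by a factor which is unbounded as $v\to0$.
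\end{abstract}

\section{Introduction and statement of results}

Let $\cP=(z_1,\dots,z_N)$ consist of independent, uniformly distributed points in $[0,1]^s$. For $x\in[0,1]^s$ put
$$
V(x)=x_1\cdots x_s,\qquad \Delta(\cP,x)=\frac1N\sum_{n=1}^N\one_{[0,x]}(z_n)-V(x),
$$
so that $D_N^*(\cP)=\sup_x|\Delta(\cP,x)|$ is the star-discrepancy. Making a result of Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{hnww} explicit, Aistleitner and Hofer \cite{ah} proved that with probability at least $q$
\begin{equation}\label{AH}
D_N^*(\cP)\le c(q,s)\sqrt{s/N},\qquad c(q,s)=5.7\sqrt{4.9+s^{-1}\log\left((1-q)^{-1}\right)}.
\end{equation}
For large $s$ this constant is about $12.62$. It has since been reduced to about $2.5$ \cite{gpw}, and to $2.3463$ for the mere existence of a point set \cite{suz}. Doerr \cite{doerr} proved that the order $\sqrt{s/N}$ is correct for random points, with an unspecified constant, by building a bad box greedily, one coordinate after another.

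Aistleitner and Hofer also point out that it is in general intractable to check a bound like \eqref{AH} for a given point set. Computing the star-discrepancy is NP-hard \cite{gsw}, and in high dimensions one relies on heuristics which search for a bad box \cite{gww}. In the present paper we determine how bad a box can be found in a Monte Carlo point set, within a wide class of algorithms. This also locates the best asymptotic constant in \eqref{AH} to within 7\%.\\

All limits are taken along an arbitrary sequence of pairs $(s,N)$ with
\begin{equation}\label{regime}
s\to\infty,\qquad N/s\to\infty,
\end{equation}
and ``whp'' means with probability tending to one. An \emph{algorithm} is a measurable map $\cA=\cA_{s,N}$ which assigns a corner $\cA(\cP)\in[0,1]^s$ to $\cP$ and an independent random seed. Let $\cP'$ arise from $\cP$ by resampling $r$ points with uniformly chosen indices. We call $\cA$ \emph{stable} if for every sequence $r=o(N)$
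$$
\E\lambda\big([0,\cA(\cP)]\,\triangle\,[0,\cA(\cP')]\big)\to0 .
$$
Here $\lambda$ is Lebesgue measure, and both runs use the same seed. There is no restriction on the running time.

The threshold is described by a problem involving neither $s$ nor $N$. Let $W(\rho,y)$, $0\le\rho\le1$, $y\ge0$, be a standard Brownian sheet. Let $(\cF_\rho)$ be any filtration such that $W(\rho,\cdot)$ is $\cF_\rho$-measurable and the increments of $W$ after time $\rho$ are independent of $\cF_\rho$. For an integrable, $\cF_1$-measurable random variable $\tau\ge0$ set
$$
d_\tau(\rho)=\E\int_0^\infty\operatorname{Var}\big(\one_{\{\tau>y\}}\,\big|\,\cF_\rho\big)\,dy=\tfrac12\E|\tau-\tau'|,
$$
where $\tau'$ is a conditionally independent copy of $\tau$ given $\cF_\rho$. We call $\tau$ \emph{admissible} if $d_\tau(\rho)\le\log(1/\rho)$ for all $\rho\in(0,1]$. Taking the supremum over all such filtrations and variables, we define
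$$
\Gamma(L)=\sup\big\{\E W(1,\tau):\ \tau\text{ admissible},\ \E\tau\le L\big\},\qquad
\gamma(v)=\sqrt v\,\Gamma(\log(1/v)).
$$
With $\gamma(0)=0$ the function $\gamma$ is continuous on $[0,1]$, and we put $\gamma^*=\max_v\gamma(v)$.

\begin{theorem}\label{th1}
Assume \eqref{regime}. For every stable algorithm $\cA$ and every $\ve>0$, the output $x=\cA(\cP)$ satisfies whp
$$
|\Delta(\cP,x)|\le\big(\gamma(V(x))+\ve\big)\sqrt{s/N}\le(\gamma^*+\ve)\sqrt{s/N}.
$$
\end{theorem}

\begin{theorem}\label{th2}
Assume \eqref{regime}, and fix $v,q\in(0,1)$ and $\ve>0$. There is a stable algorithm using $O(sN)$ operations whose output $x$, for $s$ and $N/s$ large enough, satisfies
$$
|V(x)-v|\le\ve\qquad\text{and}\qquad\Delta(\cP,x)\ge(\gamma(v)-\ve)\sqrt{s/N}
$$
with probability at least $q$. Moreover, $\E\Delta(\cP,x)\ge(\gamma(v)-\ve)\sqrt{s/N}$.
\end{theorem}

The implied constant depends on $v,q,\ve$. We count arithmetic operations, comparisons, uniform random numbers and evaluations of finitely many fixed smooth functions. The next theorem estimates the threshold and compares it with the discrepancy which is really present.

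\begin{theorem}\label{th3}
Let $v\in(0,1)$ and $\ve>0$ be fixed, and put $L=\log(1/v)$.
\begin{itemize}
\item[(a)] We have $\big(2v\int_0^Le^{-l^2/2}\,dl\big)^{1/2}\le\gamma(v)\le\min\big(\sqrt{2vL},\,7\sqrt v\big)$. In particular, $\gamma^*>0.805$.
\item[(b)] Under \eqref{regime}, whp all $x$ satisfy $|\Delta(\cP,x)|\le\big(\sqrt{2V(x)\log(1/V(x))}+\ve\big)\sqrt{s/N}$.
\item[(c)] Under \eqref{regime}, if $L>4$, then whp some $x$ with $V(x)=v$ satisfies $\Delta(\cP,x)\ge\sqrt{v\log(L/4)}\,\sqrt{s/N}$.
\end{itemize}
\end{theorem}

The following table shows the resulting multiples of $\sqrt{s/N}$.
\begin{center}
\begin{tabular}{|l||r|r|r|r|r|}
\hline
volume $v$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
found in linear time & 0.495 & 0.761 & 0.800 & 0.699 & 0.435\\
\hline
exceeded by no box & 0.679 & 0.850 & 0.833 & 0.707 & 0.436\\
\hline
\end{tabular}
\end{center}
The maximum of $\sqrt{2v\log(1/v)}$ is $\sqrt{2/e}<0.858$, and McDiarmid's inequality gives $\PP(D_N^*\le\E D_N^*-t)\le e^{-2Nt^2}$. So Theorems \ref{th2} and \ref{th3} have the following consequence.

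\begin{cor}\label{co1}
There are absolute constants $s_0,c>0$ such that for $s\ge s_0$ and $N\ge s_0s$
$$
\PP\big(D_N^*(\cP)\le0.805\sqrt{s/N}\big)\le e^{-cs}.
$$
Under \eqref{regime} we have $D_N^*(\cP)\le0.858\sqrt{s/N}$ whp. For each fixed $q<1$, and $s$ and $N/s$ large enough, a box with $\Delta(\cP,x)\ge0.93\,D_N^*(\cP)$ can be found with probability at least $q$ in $O(sN)$ operations.
\end{cor}

For small boxes the picture is different. Theorems \ref{th1} and \ref{th3} show that, among boxes of volume $v$, stable algorithms fall short of the optimum by a factor of at least $\frac17\sqrt{\log(L/4)}$, which is unbounded as $v\to0$. We do not know whether a gap remains when the volume is free, that is, whether $\sqrt{N/s}\,D_N^*$ tends to $\gamma^*$. We make no claim about efficient algorithms which are not stable.\\

The methods come from the theory of spin glasses. Thresholds given by control problems, and the incremental algorithms attaining them, appear in the work of El Alaoui, Montanari and Sellke \cite{ams}; see \cite{hss} for a recent analogue in projection pursuit. Our upper bound follows the branching overlap gap argument of Huang and Sellke \cite{hs}, which develops an idea of Gamarnik and Sudan \cite{gs}. The argument in \cite{hs} assumes that the overlap of the outputs on correlated inputs is concentrated. We remove this assumption by applying Ramsey's theorem to a product of inputs. Ramsey theory was used against stable algorithms, in a different way, by Gamarnik and K{\i}z{\i}lda\u{g} \cite{gk}.

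\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $x\wedge x'$ for the coordinatewise minimum. For $x,x'\in(0,1]^s$ let
$$
\sigma(x)=\big(\one_{[0,-\log x_i]}\big)_{i\le s}\in L^2(0,\infty)^s,\qquad
R(x,x')=\langle\sigma(x),\sigma(x')\rangle=\sum_{i}\min(-\log x_i,-\log x_i').
$$
Then
\begin{equation}\label{RV}
R(x,x)=-\log V(x),\qquad\log V(x\wedge x')=R(x,x')-R(x,x)-R(x',x').
\end{equation}
If $V(x),V(x')\ge v_0$, then $V(x\wedge x')\ge v_0^2$, and hence
\begin{equation}\label{sig}
\|\sigma(x)-\sigma(x')\|^2=\log\frac{V(x)}{V(x\wedge x')}+\log\frac{V(x')}{V(x\wedge x')}\le v_0^{-2}\lambda\big([0,x]\triangle[0,x']\big).
\end{equation}

Gnewuch \cite[Theorem 1.15]{gb} proved that for $\delta\in(0,1]$ the cube is covered by at most $(2e)^s(1+1/\delta)^s$ intervals $[\underline x,\overline x]$ with $V(\overline x)-V(\underline x)\le\delta$. We denote the set of their upper corners by $\mathcal N_\delta$.

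\begin{lemma}\label{local}
For every $\ve>0$ there is a $\delta>0$ such that whp $|\Delta(\cP,x)-\Delta(\cP,x')|\le\ve\sqrt{s/N}$ for all $x\le x'$ with $V(x')-V(x)\le\delta$. In particular, whp $|\Delta(\cP,x)|\le\ve\sqrt{s/N}$ whenever $V(x)\le\delta$.
\end{lemma}

\begin{proof}
We use \cite[Lemma 3.4.2]{vw}. For a class of functions bounded by 1 with $L^2$-norm below $a$, it bounds the expected supremum of the normalized empirical process by an absolute multiple of $I+I^2/(a^2\sqrt N)$. Here $I=\int_0^a(1+\log N_{[\,]}(t))^{1/2}dt$, and $N_{[\,]}$ is the $L^2$-bracketing number. For differences of indicators of boxes and $a=\sqrt{2\delta}$, Gnewuch's bound gives $I=O(\sqrt{s\delta\log(2/\delta)})$. The second term is $o(\sqrt s)$ by \eqref{regime}. By McDiarmid's inequality the supremum has fluctuations $O(1)=o(\sqrt s)$.
\end{proof}

\begin{lemma}\label{gauss}
Let $X$ be a sum of $O(N)$ independent centered random vectors in $[-1,1]^{\mathcal T}$, where $\log|\mathcal T|=O(s)$. Let $X^{\mathrm g}$ be the centered Gaussian vector with the same covariance. Then $\max X=\E\max X^{\mathrm g}+o(\sqrt{sN})$ in probability.
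\end{lemma}

\begin{proof}
This is Lindeberg's method, as in \cite{ch}. With $\beta=(s/N)^{1/3}\le1$, the function $\Phi(X)=\beta^{-1}\log\sum_te^{\beta X_t}$ differs from $\max X$ by $O(s/\beta)$. Replace the summands by Gaussian ones, one at a time. Let $a$ be the summand in question, in either version, and $Y$ the sum of the others. Write $\langle\cdot\rangle$ for the average over $\mathcal T$ with weights proportional to $e^{\beta Y_t}$. For $0\le u\le1$,
$$
\Big|\frac{d^3}{du^3}\Phi(Y+ua)\Big|\le8\beta^2\frac{\langle|a|^3e^{u\beta a}\rangle}{\langle e^{u\beta a}\rangle}\le8\beta^2\langle|a|^3e^{u\beta a}\rangle\langle e^{-u\beta a}\rangle .
$$
Since $a$ is independent of $Y$, this has expectation $O(\beta^2)$. Taylor's formula gives $\E\max X-\E\max X^{\mathrm g}=O(s/\beta+N\beta^2)=o(\sqrt{sN})$. The fluctuations of $\max X$ are $O(\sqrt N)$ by McDiarmid's inequality.
\end{proof}

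We will also use the Sudakov--Fernique inequality: if two centered Gaussian vectors satisfy $\E(X_t-X_{t'})^2\le\E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\E\max X\le\E\max Y$.

The next lemma takes the place of concentration. For $a,a'\in\mathbb N^K$ let $T(a,a')=\{j:a_j=a_j'\}$.

\begin{lemma}\label{ramsey}
For $K,n\ge1$ and $\Lambda,\xi>0$ there is an $M$ with the following property. Let $\sigma_a$, $a\in[M]^K$, be vectors in a real Hilbert space with $\|\sigma_a\|^2\le\Lambda$. Then there are $n$-element sets $E_1,\dots,E_K\subset[M]$ and a non-negative measure $\nu$ on the subsets of $[K]$ such that
$$
\big|\langle\sigma_a,\sigma_{a'}\rangle-\nu\{S:S\subset T(a,a')\}\big|\le\xi\qquad\text{for all }a,a'\in E_1\times\dots\times E_K .
$$
\end{lemma}

\begin{proof}
Suppose there is a counterexample for every $M$. Color each product of $K$ two-element subsets of $[M]$ by the rounded Gram matrix of its $2^K$ vectors. By the product Ramsey theorem \cite[Section 5.1]{grs}, for large $M$ there is a subgrid of any prescribed size in which all these products have the same color. Delete the largest element of each factor. On the remaining grid $\langle\sigma_a,\sigma_{a'}\rangle$ depends, up to the rounding error, only on the signs of the numbers $a_j-a_j'$.

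Let the size tend to infinity and the rounding error to zero, and pass to a subsequence. We obtain a positive semidefinite kernel on $\mathbb N^K$ which depends only on these signs, and we write it again as $\langle\sigma_a,\sigma_{a'}\rangle$. It suffices to show that this kernel has exactly the stated form.

Fix all coordinates of $a$ and $a'$ except the $j$-th. Let $u_l$ and $u'_l$ be the two vectors obtained by setting that coordinate equal to $l$. Both $\|u_l\|$ and $\langle u_l,u_{l'}\rangle$, $l\ne l'$, are constant. So the means of $u_1,\dots,u_p$ and of $u_{p+2},\dots,u_{2p+1}$ differ by $O(p^{-1/2})$ in norm. Taking inner products with $u'_{p+1}$ and letting $p\to\infty$, we see that the signs $+$ and $-$ give the same value. Thus the kernel depends only on $T(a,a')$, and by M\"obius inversion it has the stated form with a signed measure $\nu$.

Given $S$, let $c_j=\one_{\{1\}}-\one_{\{2\}}$ for $j\in S$ and $c_j=p^{-1}\one_{[p]}$ otherwise. As $p\to\infty$,
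$$
0\le\Big\|\sum_a\prod_jc_j(a_j)\,\sigma_a\Big\|^2=2^{|S|}\sum_{S'\supset S}p^{-|S'\setminus S|}\nu\{S'\}\to2^{|S|}\nu\{S\}.\qedhere
$$
\end{proof}

Finally we collect some facts on the control problem. If $B$ is a Brownian motion with variance parameter $\rho$ and $c>0$, then $\sup_y(B(y)-cy)$ is exponential with mean $\rho/(2c)$. Optimizing over $c$ gives
\begin{equation}\label{rs}
\E B(\tau)\le\sqrt{2\rho\E\tau}\qquad\text{for every integrable }\tau\ge0.
\end{equation}
Hence $\Gamma(L)\le\sqrt{2L}$. Rescaling $y$ shows that $\sqrt\theta\,\Gamma(L)\le\Gamma(\theta L)\le\Gamma(L)$ for $0<\theta<1$, so $\Gamma$ and $\gamma$ are continuous. By inserting an independent strip of the sheet at $y=0$ we can add a constant to $\tau$. Therefore we may require $\E\tau=L$ in the definition of $\Gamma(L)$. The function $d_\tau$ is non-increasing.

For $h>0$ and $G\in\mathbb N$ put $\hat y=h\min(\lfloor y/h\rfloor,G)$. For a standard Brownian motion $B$ and fixed $\eta>0$,
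\begin{equation}\label{round}
|\hat y-\hat y'|\le|y-y'|+h,\qquad\E\sup_{y\ge0}\big(|B(y)-B(\hat y)|-\eta y\big)\to0\quad\text{as }h\to0,\ Gh\to\infty .
\end{equation}
The limit follows from dominated convergence, with majorant $2\sup_y(|B(y)|-\eta y/2)$.

\section{Proof of Theorem \ref{th1}}

We first show that certain tree-like families of boxes cannot all have large discrepancy. Then we show that a stable algorithm produces such a family.

Fix $K,b\ge1$ and write $N=N_1+\dots+N_K$ with $|N_j-N/K|\le1$. Attach $N_j$ independent uniform points to each word in $[b]^j$, $1\le j\le K$. For a leaf $u\in[b]^K$, let $\cP_u$ consist of the $N$ points attached to the initial segments of $u$. Let $j(u,u')$ be the length of the longest common initial segment of $u$ and $u'$.

A \emph{profile} is a sequence $0\le r_0\le\dots\le r_K=L$. A family $\mathbf x=(x_u)_{u\in[b]^K}$ is \emph{$\xi$-compatible} with it if
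$$
|R(x_u,x_{u'})-r_{j(u,u')}|\le\xi\qquad\text{for all }u,u'.
$$
Put $\rho_j=(j/K)e^{r_j-L}$, so that $0=\rho_0<\dots<\rho_K=1$. For each $i\in[s]$ attach to each word in $[b]^j$ an independent Brownian motion with variance parameter $\rho_j-\rho_{j-1}$. Let $B_{u,i}$ be the sum of those attached to the initial segments of $u$. Define
$$
Y(\mathbf x)=\frac1{sb^K}\sum_{u,i}B_{u,i}(y_{u,i}),\qquad y_{u,i}=-s\log x_{u,i},
$$
and let $\Psi$ be the supremum of $Y$ over all $3\xi$-compatible families. (If there are none, the next two lemmas are vacuous.)

\begin{lemma}\label{compare}
Fix $K,b,\Lambda$ and $\ve>0$. If $\xi>0$ is small enough, then for each profile with $L\le\Lambda$, whp all $\xi$-compatible families satisfy
$$
\Big|b^{-K}\sum_u\Delta(\cP_u,x_u)\Big|\le\big(e^{-L/2}\E\Psi+\ve\big)\sqrt{s/N}.
$$
\end{lemma}

\begin{proof}
Let $\xi\le1$ and $\delta=\xi e^{-\Lambda-1}$, and round each $x_u$ up to $\mathcal N_\delta$. This increases $\log V(x_u)$ by at most $\xi$, so the rounded family is $3\xi$-compatible. For small $\xi$, Lemma \ref{local} shows that the average discrepancy changes by at most $(\ve/3)\sqrt{s/N}$. Let $\mathcal T$ be the set of rounded families. Then $\log|\mathcal T|\le sb^K\log(2e(1+1/\delta))$.

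By Lemma \ref{gauss}, applied to both signs, it suffices to bound $\E\max_{\mathcal T}H$, where $H$ is the centered Gaussian process with covariance
$$
\E H(\mathbf x)H(\mathbf x')=b^{-2K}\sum_{u,u'}p_{j(u,u')}\big(V(x_u\wedge x'_{u'})-V(x_u)V(x'_{u'})\big).
$$
Here $p_j=(N_1+\dots+N_j)/N=j/K+o(1)$. The subtracted kernel is positive semidefinite. Therefore $\E(H(\mathbf x)-H(\mathbf x'))^2$ is at most
$$
b^{-2K}\sum_{u,u'}\frac{j(u,u')}K\big(V(x_u\wedge x_{u'})+V(x'_u\wedge x'_{u'})-V(x_u\wedge x'_{u'})-V(x'_u\wedge x_{u'})\big)+o(1).
$$
We now use convexity, as in Guerra's bound \cite{gue}. For a given pair $u,u'$ put $j=j(u,u')$ and $\chi=e^{r_j-2L}$. Each of the four volumes satisfies $V\ge\chi(1+\log V-\log\chi)$. For the first two, \eqref{RV} gives $|\log V-\log\chi|\le9\xi$, so equality holds up to $O(\xi^2)$. When we insert \eqref{RV}, the terms of the form $R(x,x)$ cancel. Hence the bracket is at most
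$$
\chi\,\big\langle\sigma(x_u)-\sigma(x_u'),\,\sigma(x_{u'})-\sigma(x'_{u'})\big\rangle+O(\xi^2).
$$
Since $(j/K)\chi=e^{-L}\rho_j$, we obtain for large $N$, with an absolute constant $C$,
$$
\E(H(\mathbf x)-H(\mathbf x'))^2\le se^{-L}\E(Y(\mathbf x)-Y(\mathbf x'))^2+2C^2\xi^2 .
$$
Compare $H$ with $\sqrt s\,e^{-L/2}Y(\mathbf x)+C\xi g_{\mathbf x}$, where the $g_{\mathbf x}$ are independent standard normal variables. The Sudakov--Fernique inequality gives
$$
\E\max_{\mathcal T}H\le\sqrt s\,e^{-L/2}\E\Psi+C\xi\sqrt{2\log|\mathcal T|}.
$$
The last term is below $\ve\sqrt s/3$ if $\xi$ is small.
\end{proof}

\begin{lemma}\label{tree}
For $\Lambda,\ve>0$ there is an $\eta\in(0,1)$ such that for every $K$ there are $b\ge2$ and $\xi>0$ with the following property. For each profile with
\begin{equation}\label{slow}
L\le\Lambda,\qquad r_j-r_{j-1}\le\eta+\log(K/j)\quad(1\le j\le K),
\end{equation}
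whp all $\xi$-compatible families satisfy $|b^{-K}\sum_u\Delta(\cP_u,x_u)|\le(\gamma(e^{-L})+\ve)\sqrt{s/N}$.
\end{lemma}

\begin{proof}
By Lemma \ref{compare} and the continuity of $\Gamma$, it is enough to show that for $\xi\le\eta/12$ and $b$ large in terms of $\eta$ and $K$,
\begin{equation}\label{psi}
\E\Psi\le e^\eta\,\Gamma(L+\eta)+\eta(\Lambda+3).
\end{equation}
Choose $h\le\eta$ and $G$ so that the expectation in \eqref{round} is at most $\eta$. The average of the $y_{u,i}$ is at most $L+\eta$. So replacing each $y_{u,i}$ by $\hat y_{u,i}$ changes $\E\Psi$ by at most $\eta(\Lambda+2)$.

After this replacement, each attached Brownian motion matters only through the vector of its values at $h,\dots,Gh$. For $i\in[s]$ and a word of length $j-1$, consider the empirical distribution of the vectors of its $b$ children. Take its Wasserstein-1 distance, in the maximum norm, from the Gaussian law of these vectors. Average over $i$ and the word, sum over $j$, and call the result $\omega$. For large $b$ we have $\E\omega\le\eta$, uniformly in $s$ and the profile.

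Now freeze all attached Brownian motions and a $3\xi$-compatible family. On a new probability space take a Brownian sheet $W$ and an independent uniform index $i\in[s]$, and put $\theta=e^{-2\eta}$. We walk down the tree, making the $j$-th step at time $\theta\rho_j$. The vector
$$
\theta^{-1/2}\big(W(\theta\rho_j,ch)-W(\theta\rho_{j-1},ch)\big)_{c\le G}
$$
has the Gaussian law just mentioned. Using this vector and fresh randomness, choose a child according to an optimal coupling with the uniform distribution on the children. Let $u$ be the leaf reached, and let $\tau=\hat y_{u,i}$. Let $\cF_\rho$ be generated by $i$, and by the sheet and the walk up to time $\rho$.

Given $\cF_{\theta\rho_{j-1}}$, the leaf is uniform among the descendants of the current word. Any two such descendants $u,u'$ satisfy
$$
\frac1{2s}\sum_i|y_{u,i}-y_{u',i}|=\frac12\|\sigma(x_u)-\sigma(x_{u'})\|^2\le L-r_{j-1}+6\xi .
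$$
Thus for $\theta\rho_{j-1}\le\rho<\theta\rho_j$, by \eqref{round} and \eqref{slow},
$$
d_\tau(\rho)\le L-r_{j-1}+\eta\le\log(1/\rho_j)+2\eta\le\log(1/\rho).
$$
Also $d_\tau(\rho)=0$ for $\rho\ge\theta$. So $\tau$ is admissible, and $\E\tau\le L+\eta$. By the choice of the couplings,
$$
\frac1{sb^K}\sum_{u,i}B_{u,i}(\hat y_{u,i})\le\theta^{-1/2}\E W(\theta,\tau)+\omega=e^\eta\E W(1,\tau)+\omega\le e^\eta\,\Gamma(L+\eta)+\omega .
$$
The right-hand side does not depend on the family, and \eqref{psi} follows.
\end{proof}

Suppose now that Theorem \ref{th1} fails for some $\cA$ and $\ve$. By Lemma \ref{local} there are $c,v_0>0$, a fixed sign and a subsequence along which $x=\cA(\cP)$ satisfies
\begin{equation}\label{succ}
V(x)\ge v_0,\qquad\pm\Delta(\cP,x)>\big(\gamma(V(x))+\ve\big)\sqrt{s/N}
\end{equation}
with probability at least $2c$. Put $\Lambda=1+\log(1/v_0)$, take $\eta$ from Lemma \ref{tree} for $\Lambda$ and $\ve/2$, and put $\eta'=\eta v_0^2/16$.

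We may assume that $\cA$ begins by permuting the points at random, the permutation being part of the seed. Let $\phi=\one_{[0,\cA(\cP)]}\in L^2([0,1]^s)$. The expected volume in the definition of stability is twice the expected conditional variance of $\phi$, given the seed and the retained points. In particular it increases with the resampled set. By stability and a diagonal argument, there is an integer $\ell\ge2$ such that this expected volume is eventually at most $c\eta'$ whenever at most $2N/\ell$ points are resampled.

Choose a multiple $K$ of $\ell$ with $2\ell\Lambda/\eta\le Ke^{-\Lambda}$. Take $b$ and $\xi$ from Lemma \ref{tree}. We may assume that $\xi\le\eta/8$, and that $\gamma(e^{-L})$ changes by at most $\ve/2$ when $L\in[0,\Lambda]$ changes by at most $\xi$. Take $M$ from Lemma \ref{ramsey} for $n=b^K$ and error $\xi/2$.

Divide $[N]$ into $K$ blocks of almost equal size. Let $T$ be a uniformly random subset of $[K]$ with $K-K/\ell$ elements. Let $\phi_T$ be the conditional expectation of $\phi$, given the seed and the blocks in $T$. Call an input \emph{good} for a given seed if \eqref{succ} holds and $\E_T\|\phi-\phi_T\|^2\le\eta'$. By Markov's inequality this has probability at least $c$.

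Sample $M$ independent copies of each block. For $a\in[M]^K$, form an input from copy $a_j$ of block $j$, $1\le j\le K$, and let $x_a$ be the output. We use the same seed for all $a$. Apply Jensen's inequality once for each block and once for the seed. It shows that all $M^K$ inputs are good with probability at least $c^{M^K}$, which does not depend on $s$ and $N$. Assume that this event occurs, and apply Lemma \ref{ramsey} to the vectors $\sigma(x_a)$. The measure $\nu$ has total mass at most $\Lambda$.

If $a,a'$ lie in the subgrid and $T(a,a')=T$, then the two inputs have the same $\phi_T$. Hence \eqref{sig} gives
$$
2\nu\{S\not\subset T\}-2\xi\le\|\sigma(x_a)-\sigma(x_{a'})\|^2\le2v_0^{-2}\big(\|\one_{[0,x_a]}-\phi_T\|^2+\|\one_{[0,x_{a'}]}-\phi_T\|^2\big).
$$
Average over all such pairs, and then over $T$. A set $S$ with $|S|\ge\ell$ is contained in $T$ with probability at most $(1-1/\ell)^\ell\le1/2$. Therefore
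$$
\nu\{|S|\ge\ell\}\le2\E_T\nu\{S\not\subset T\}\le4\eta'v_0^{-2}+2\xi\le\eta/2 .
$$
Call block $j$ \emph{heavy} if $\nu\{S:j\in S,\ |S|<\ell\}>\eta/2$. There are at most $2\ell\Lambda/\eta\le Ke^{-\Lambda}$ heavy blocks. Renumber the blocks so that the heavy ones come first, and put $r_j=\nu\{S\subset[j]\}$. If $j$ is heavy, then $r_j-r_{j-1}\le\Lambda\le\log(K/j)$. Otherwise $r_j-r_{j-1}\le\nu\{S:j\in S\}\le\eta$. So this profile satisfies \eqref{slow}.

For each $j$, label the words in $[b]^j$ by distinct elements of $E_j$. Every leaf $u$ then determines a point $a(u)$ of the subgrid, and $T(a(u),a(u'))=[j(u,u')]$. Thus $(x_{a(u)})$ is $(\xi/2)$-compatible with $(r_j)$. It is therefore $\xi$-compatible with a member of a fixed finite $(\xi/2)$-net of the profiles satisfying \eqref{slow}. By \eqref{succ} it violates the bound of Lemma \ref{tree} for that member.

The number of possible renumberings, labelings and members of the net does not depend on $s$ and $N$. For each fixed choice the inputs have the joint law of $(\cP_u)$, so a violation has probability $o(1)$. Hence $c^{M^K}\le o(1)$, a contradiction. \qed

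\section{Proof of Theorem \ref{th2}}

The algorithm keeps, for every coordinate, a probability distribution for the position of the corresponding face of the box. Each point is weighted by its probability of lying in the box, and the distributions are updated from the weighted one-dimensional projections.

\paragraph{A finite recursion.}
Take an admissible $\tau$ with $\E\tau=\log(1/v)$ and nearly optimal value. Compress the time interval to $[0,\theta]$, with $\theta<1$ close to 1, and continue the sheet independently afterwards. This multiplies the value by $\sqrt\theta$. Now $\tau$ is $\cF_\theta$-measurable, and $d_\tau(\rho)\le\log(\theta/\rho)$ for $\rho\le\theta$. Next replace $\tau$ by $\hat\tau$, with $h\le\log(1/\theta)$ small and $Gh$ large. By \eqref{round} the mean and the value change arbitrarily little, and $d_\tau(\rho)\le\log(\sqrt\theta/\rho)$ for $\rho\le\theta$.

In this section put $\rho_0=0$ and $\rho_{t+1}=\exp(-d_\tau(\rho_t))$. Then $\rho_1>0$, and $\rho_{t+1}\ge\rho_t/\sqrt\theta$ as long as $\rho_t<\theta$. Let $k$ be the first index with $\rho_k\ge\theta$, so that $\rho_{k+1}=1$. Define
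$$
M^t=\big(\PP(\tau\ge ch\mid\cF_{\rho_t})\big)_{c\le G},\qquad Z^t=e^{-\E\tau/2}\big(W(\rho_t,ch)-W(\rho_t,(c-1)h)\big)_{c\le G}.
$$
The vectors $M^t$ lie in the convex set $\mathcal M=\{m:1\ge m(1)\ge\dots\ge m(G)\ge0\}$. The increment $Z^{t+1}-Z^t$ is independent of $\cF_{\rho_t}$. By sampling successively from conditional distributions, we can therefore realize the joint law in the form
\begin{equation}\label{se1}
M^t=F_t(Z^1,\dots,Z^t,U),\qquad0\le t\le k,
\end{equation}
with measurable $\mathcal M$-valued functions $F_t$ and a uniform variable $U$ independent of all $Z^t$. For $t\le t'$ we have $h\E|M^t|_1=\E\tau$ and $h\E\langle M^t,M^{t'}\rangle=\E\tau-d_\tau(\rho_t)$. By the choice of the $\rho_t$, the centered Gaussian vectors $Z^t$ thus satisfy
\begin{equation}\label{se2}
\operatorname{Cov}(Z^{t+1},Z^{t'+1})=hC_{t,t'}\,\mathrm{Id},\qquad C_{t,t'}=\exp\big(-h\E\big[|M^t|_1+|M^{t'}|_1-\langle M^t,M^{t'}\rangle\big]\big).
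\end{equation}
The numbers
$$
\tilde v=\exp(-h\E|M^k|_1),\qquad\tilde\gamma=\E\langle M^k,Z^{k+1}\rangle
$$
equal $e^{-\E\tau}$ and $e^{-\E\tau/2}\E W(1,\tau)$. They are as close to $v$ and $\gamma(v)$ as we wish.

For any choice of the $F_t$, equations \eqref{se1} and \eqref{se2} determine the joint law recursively; the matrix $(C_{t,t'})$ is positive semidefinite by Schur's product theorem. Replace the $F_t$ by mollifications, which converge to them almost everywhere and take values in $\mathcal M$. The original vector $(Z^1,\dots,Z^k)$ is non-degenerate. By induction on $t$, the covariances and hence the Gaussian densities converge, and so do $\tilde v$ and $\tilde\gamma$. We may therefore assume that the $F_t$ are smooth with bounded derivatives. From now on we use only \eqref{se1} and \eqref{se2}.

\paragraph{The algorithm.}
Let $I_c=(1-ch/s,\,1-(c-1)h/s]$ and $e(z)=(\one_{I_c}(z))_{c\le G}$. The mean of $e$ is $\bar e=(h/s,\dots,h/s)$. For $m=(m_i)\in\mathcal M^s$ and $w\in[0,1]^N$ put
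$$
f_m(z)=\prod_{i=1}^s\big(1-\langle m_i,e(z_i)\rangle\big)\quad(z\in[0,1]^s),\qquad
Z_i(w)=-\sqrt{\frac sN}\sum_{n=1}^Nw_n\big(e(z_{n,i})-\bar e\big).
$$
To \emph{round} $m$, take independent uniform variables $U_i'$ and set $x_i=1-(h/s)\,|\{c:m_i(c)>U_i'\}|$. The mean of $\one_{[0,x]}$ is then $f_m$. Likewise $f_mf_{\tilde m}$ is a mixture of indicators of anchored boxes. Hence, simultaneously for all $m,\tilde m$,
\begin{equation}\label{ulln}
\Big|\frac1N\sum_nf_m(z_n)f_{\tilde m}(z_n)-\int f_mf_{\tilde m}\Big|\le D_N^*(\cP),
\end{equation}
and $\E D_N^*(\cP)\to0$ by \eqref{AH}.

Divide the coordinates into $J$ groups of almost equal size, where $J$ is a large constant. Let $g(i)$ be the group of $i$, and let $U_1,\dots,U_s$ be independent uniform variables. For $t=0,\dots,k$ and all $S\subset[J]$, set $m_i^{t,S}=0$ if $g(i)\in S$, and otherwise
$$
m_i^{t,S}=F_t\big(Z_i(w^{0,S\cup\{g(i)\}}),\dots,Z_i(w^{t-1,S\cup\{g(i)\}}),U_i\big).
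$$
Then set $w_n^{t,S}=f_{m^{t,S}}(z_n)$. The output $x$ is the rounding of $m=m^{k,\emptyset}$. This takes $O(sN)$ operations. By induction,
\begin{equation}\label{indep}
m^{t,S}\text{ and }w^{t,S}\text{ do not depend on the }z_{n,i}\text{ and }U_i\text{ with }g(i)\in S.
\end{equation}
This is a blockwise form of the cavity iteration; compare \cite{ct}.

\paragraph{Gaussian limit.}
Write $X\approx X'$ if $\E|X-X'|\to0$ when we first take the limit \eqref{regime} and then let $J\to\infty$. We claim that, uniformly over sets $S,S'$ of any fixed bounded size,
\begin{equation}\label{cov}
\frac1N\sum_nw_n^{t,S}w_n^{t',S'}\approx\int f_{m^{t,S}}f_{m^{t',S'}}\approx C_{t,t'} .
\end{equation}
The first relation is \eqref{ulln}. For the second we use induction on $\max(t,t')$, for all bounds on the size at once. Fix a group $g\notin S\cup S'$ and condition on all variables belonging to the other groups. By \eqref{indep} the pairs $(m_i^{t,S},m_i^{t',S'})$ with $g(i)=g$ are then independent and identically distributed. The vectors $Z_i(\cdot)$ entering them are sums of independent centered terms of size $O(\sqrt{s/N})$, and
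$$
\operatorname{Cov}(Z_i(w),Z_i(\tilde w))=\frac hN\sum_nw_n\tilde w_n\,\mathrm{Id}+O(1/s).
$$
By the induction hypothesis and the central limit theorem, the conditional law of each pair tends to that of $(M^t,M^{t'})$. Apply the law of large numbers in each group to
$$
\log\int f_mf_{\tilde m}=-\frac hs\sum_i\big(|m_i|_1+|\tilde m_i|_1-\langle m_i,\tilde m_i\rangle\big)+O(1/s).
$$
The groups in $S\cup S'$ contribute $O(1/J)$, and \eqref{cov} follows. The same argument gives $V(x)\approx\tilde v$. It also shows that $\mathbf Z_i=(Z_i(w^{t-1,\{g(i)\}}))_{1\le t\le k}$, which is independent of $U_i$, tends in law to $(Z^1,\dots,Z^k)$, uniformly in $i$.

\paragraph{Stability.}
Fix $J$, resample $r=o(N)$ points, and mark the second run by tildes. For any $t$ and $S$, \eqref{ulln} gives
$$
\frac1N\sum_n(w_n-\tilde w_n)^2\le\frac rN+\frac hs\sum_i|m_i-\tilde m_i|_1+4D_N^*(\cP).
$$
For $g(i)\in S$, \eqref{indep} gives $\E|Z_i(w)-\tilde Z_i(\tilde w)|^2=O\big(r/N+N^{-1}\E\sum_n(w_n-\tilde w_n)^2\big)$. The $F_t$ are Lipschitz, so by induction $s^{-1}\sum_i\E|m_i-\tilde m_i|_1\to0$ for all $t$ and $S$. After rounding with the same $U_i'$, the symmetric difference of the two boxes has expected volume at most $(h/s)\sum_i\E|m_i-\tilde m_i|_1$. Thus the algorithm is stable.

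\paragraph{The influence of one point.}
Keep $J$ fixed, and let $\tilde O$ hide constant powers of $\log s$. Mark by primes the run in which the term $n=1$ is omitted from every $Z_i(\cdot)$. The vectors $m'^{\,t,S}$ are independent of $z_1$. Put $\delta_i^{t,S}=m_i^{t,S}-m_i'^{\,t,S}$ and $H_n=\{i:e(z_{n,i})\ne0\}$. The size of $H_n$ is binomial with mean $Gh$. We claim that
\begin{equation}\label{infl}
\E\big[|\delta_i^{t,S}|^2\,\big|\,z_{1,i}\big]\le O(s/N)\one_{\{i\in H_1\}}+\tilde O(1/N),\qquad
\E\sum_{n\ge2}(w_n^{t,S}-w_n'^{\,t,S})^2=\tilde O(1).
\end{equation}
For $t=0$ all differences vanish. Suppose that the first bound holds at step $t$, so that $\E\sum_i|\delta_i|^2=\tilde O(s/N)$. By the Cauchy--Schwarz inequality,
$$
\sum_{n\ge2}(w_n-w_n')^2\le\sum_n|H_n|\sum_{i\in H_n}|\delta_i|^2=\sum_iQ_i|\delta_i|^2,\qquad Q_i=\sum_n|H_n|\one_{\{i\in H_n\}} .
$$
We have $\E e^{Q_i}\le(1+O(1/s))^N$. So $\max_iQ_i\le(N/s)\log s$ outside an event of probability $O(N^{-2})$, on which the left-hand side is at most $N$. This proves the second bound at step $t$. For $g(i)\in S$ write
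\begin{equation}\label{field}
Z_i(w^{t,S})-Z_i'(w'^{\,t,S})=-\sqrt{s/N}\,w_1^{t,S}e(z_{1,i})+\zeta,
\end{equation}
where $\zeta=\sqrt{s/N}\big(w_1\bar e-\sum_{n\ge2}(w_n-w_n')(e(z_{n,i})-\bar e)\big)$. By \eqref{indep} the weights are independent of $(z_{n,i})_{n\le N}$. Hence $\E[|\zeta|^2\mid z_{1,i}]=\tilde O(1/N)$. Since $F_{t+1}$ is Lipschitz, the first bound follows at step $t+1$.

\paragraph{The expected discrepancy.}
The algorithm is symmetric in the points, and $\E f_{m'}(z_1)=\E\int f_{m'}$. By \eqref{infl},
$$
\E\Delta(\cP,x)=\E\Big[f_m(z_1)-\int f_m\Big]=\E\big[f_m(z_1)-f_{m'}(z_1)\big]+\tilde O(N^{-1/2}).
$$
Telescoping gives $f_m(z_1)-f_{m'}(z_1)=-\sum_{i,c}\one_{I_c}(z_{1,i})\,\delta_i^{k,\emptyset}(c)\,\Pi_i$, where
$$
\Pi_i=\prod_{j<i}\big(1-\langle m_j,e(z_{1,j})\rangle\big)\prod_{j>i}\big(1-\langle m_j',e(z_{1,j})\rangle\big).
$$
Let $F_{k}^{t,c}$ denote the derivative of the $c$-th component of $F_k$ with respect to $Z^t(c)$. On the event $z_{1,i}\in I_c$, Taylor's formula and \eqref{field} give
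$$
-\delta_i^{k,\emptyset}(c)=\sqrt{s/N}\,\sum_{t=1}^kF_k^{t,c}(\mathbf Z_i',U_i)\,w_1^{t-1,\{g(i)\}}
$$
up to an error whose absolute value has conditional mean $O(s/N)+\tilde O(N^{-1/2})=o(\sqrt{s/N})$. This event has probability $h/s$, and so
$$
\sqrt{N/s}\,\E\Delta(\cP,x)=\sum_{i,c,t}\E\Big[\one_{I_c}(z_{1,i})\,F_k^{t,c}(\mathbf Z_i',U_i)\,w_1^{t-1,\{g(i)\}}\,\Pi_i\Big]+o(1).
$$
In the last two factors replace all vectors $m_j^{t,S}$ by their primed versions. By \eqref{infl} we have $\E\sum_{j\in H_1}|\delta_j^{t,S}|^2=O(s/N)$. So by the Cauchy--Schwarz inequality the total error is
$$
O\Big(\sum_{t,S}\E\Big[|H_1|\sum_{j\in H_1}|\delta_j^{t,S}|\Big]\Big)=O(\sqrt{s/N})=o(1).
$$
Now integrate over $z_1$, which is independent of $\mathbf Z_i'$, $U_i$ and the primed vectors. The indicator gives $h/s$. The last two factors give $\int f_{m'^{\,t-1,\{g(i)\}}}f_{m'}+O(1/s)$, which is $\approx C_{t-1,k}$ by \eqref{cov} and \eqref{infl}. Also $\mathbf Z_i'\approx\mathbf Z_i$ by \eqref{field}. Consequently
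$$
\sqrt{N/s}\,\E\Delta(\cP,x)\approx\sum_{c,t}hC_{t-1,k}\E F_k^{t,c}(Z^1,\dots,Z^k,U)=\E\langle M^k,Z^{k+1}\rangle=\tilde\gamma,
$$
by Gaussian integration by parts and \eqref{se2}.\\

Put $X=\sqrt{N/s}\,\Delta(\cP,x)$. Given $\ve'\in(0,\ve)$, we can thus fix the $F_t$ and $J$ so that eventually
$$
\E X\ge\gamma(v)-\ve',\qquad\E|V(x)-v|\le\ve',\qquad\E|\gamma(V(x))-\gamma(v)|\le\ve' .
$$
The variables $X$ are uniformly integrable by \eqref{AH}. The algorithm is stable, so Theorem \ref{th1} gives $\E(X-\gamma(v))^+\le\ve'+o(1)$. Hence $\E(\gamma(v)-X)^+\le2\ve'+o(1)$. With $\ve'=\ve(1-q)/4$, Markov's inequality completes the proof. \qed

\section{Proof of Theorem \ref{th3}}

We need to know how fast the location of a Brownian maximum moves when the path is perturbed. The rotation argument used below is familiar from Gaussian isoperimetry; see \cite{led}.

\begin{lemma}\label{chaos}
Let $B,B'$ be standard Brownian motions with correlation $\cos\vartheta$, where $0\le\vartheta\le\pi/2$. Let $\tau_0$ and $\tau_0'$ maximize $B(y)-y$ and $B'(y)-y$ over $y\ge0$. Then $\E\tau_0=1/2$, $\E B(\tau_0)=1$ and $\E|\tau_0-\tau_0'|\le2\vartheta/\pi$.
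\end{lemma}

\begin{proof}
Let $p_a(l)=a(2\pi l^3)^{-1/2}e^{-a^2/(2l)}$ be the first passage density. It satisfies $p_a*p_{a'}=p_{a+a'}$ and $\int_0^\infty p_a(l)e^{-l/2}dl=e^{-a}$. We use two classical formulas.

For Brownian motion with drift $-1$ on $[0,\infty)$, the maximum $a$ and its location $l$ have density $2p_a(l)e^{-a-l/2}$ \cite{wil}. Both have mean $1/2$, which gives the first two assertions. For drift $+1$ on $[0,y]$, the maximum $a$, its location $l$ and its excess $a'$ over the final value have density $2p_a(l)p_{a'}(y-l)e^{a-a'-y/2}$ \cite{shepp}. Integrating over $a'>0$ and $y>l$ gives $p_a(l)e^{a-l/2}$.

For $y>0$, let $t_1$ and $t_2$ maximize $B(t)-t$ on $[0,y]$ and on $[y,\infty)$. Let $g_y$ be the second maximum minus the first. Seen from $y$, the two parts of the path are independent and have drifts $+1$ and $-1$. So the density of $(g_y,t_2-t_1)$ at a point $(g,l)$ with $g>0$, integrated over $y$, equals
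\begin{equation}\label{dens}
\int_0^\infty2p_{2a+g}(l)e^{-g-l/2}\,da\le\frac{e^{-l/2}}{\sqrt{2\pi l}} .
\end{equation}
Now replace $B$ by $B_\varphi=B\cos\varphi+\tilde B\sin\varphi$, where $\tilde B$ is an independent copy. The maximizers stay in a random compact interval, so $g_y(\varphi)$ is Lipschitz in $\varphi$. For almost every $\varphi$ they are unique, and the derivative is $\dot B_\varphi(t_2)-\dot B_\varphi(t_1)$. Here $\dot B_\varphi=\partial_\varphi B_\varphi$ is a standard Brownian motion independent of $B_\varphi$. With $\psi(g)=\min(1,g^+/\delta)$ we obtain from \eqref{dens}
\begin{align*}
\int_0^\infty\E|\psi(g_y(\vartheta))-\psi(g_y(0))|\,dy
&\le\frac\vartheta\delta\sqrt{\frac2\pi}\int_0^\infty\E\big[\sqrt{t_2-t_1}\,\one_{\{0<g_y<\delta\}}\big]\,dy\\
&\le\vartheta\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-l/2}}{\sqrt{2\pi}}\,dl=\frac{2\vartheta}\pi .
\end{align*}
As $\delta\to0$ we have $\psi(g_y)\to\one_{\{\tau_0>y\}}$, and Fatou's lemma finishes the proof.
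\end{proof}

\paragraph{Part (a).}
Put $A=\int_0^Le^{-l^2/2}dl$. At time 0 choose $\alpha\in[0,L]$ with density $e^{-l^2/2}/A$, and put $T=e^{-\alpha^2/2}$. Let $\cF_\rho$ be generated by $\alpha$ and the sheet up to time $\rho$. Let $\tau$ maximize
$$
W(T,y)-Ty/\sqrt{2A},\qquad y\ge0.
$$
Given $\alpha$, Brownian scaling shows that $(\tau,W(T,\tau))$ has the law of $(2A\tau_0/T,\sqrt{2A}\,B(\tau_0))$. Hence $\E\tau=\E(A/T)=L$ and $\E W(1,\tau)=\sqrt{2A}$.

Two conditionally independent copies of $W(T,\cdot)$ given $\cF_\rho$ have correlation $\min(1,\rho/T)$. Write $\rho=e^{-t}$. Lemma \ref{chaos} and the inequality $\arccos(e^{-u})\le\sqrt{2u}$ give
$$
d_\tau(\rho)\le\frac2\pi\int_0^L\arccos\min\big(1,e^{l^2/2-t}\big)\,dl\le\frac2\pi\int_0^{\sqrt{2t}}\sqrt{2t-l^2}\,dl=t .
$$
So $\tau$ is admissible, which proves the lower bound. For $L=0.8$ we have $A\ge L-L^3/6+L^5/40-L^7/336>0.7222$ and $e^{-L}>0.4493$. Thus $(\gamma^*)^2>0.6489>0.805^2$.

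The bound $\Gamma(L)\le\sqrt{2L}$ follows from \eqref{rs}. To prove $\Gamma(L)\le7$, let $\tau$ be any admissible variable. For $j\ge0$ put $B_j=W(e^{-3j},\cdot)-W(e^{-3j-3},\cdot)$, and let $\mu_j$ be a conditional median of $\tau$ given $\cF_{e^{-3j-3}}$. Then $\mu_j$ is independent of $B_j$, and $\E|\tau-\mu_j|\le2d_\tau(e^{-3j-3})\le6(j+1)$. The supremum of $B_j(y)-B_j(\mu_j)-c|y-\mu_j|$ is dominated by the maximum of two independent exponential variables with mean $e^{-3j}/(2c)$. Therefore
$$
\E B_j(\tau)\le\inf_{c>0}\Big(\frac{3e^{-3j}}{4c}+6c(j+1)\Big)=\sqrt{18(j+1)}\,e^{-3j/2}.
$$
The sum over $j\ge0$ is less than 7, and $\E W(\rho,\tau)\le\sqrt{2\rho\E\tau}\to0$ as $\rho\to0$.

\paragraph{Part (b).}
Boxes of sufficiently small volume are covered by Lemma \ref{local}. For the others apply Lemma \ref{compare} with $K=b=1$ and $r_0=r_1$ running through a finite $\xi$-net of $[0,\Lambda]$. For every $c>0$ we have
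$$
\Psi\le\frac1s\sum_i\sup_y\big(B_{1,i}(y)-cy\big)+c(r_1+3\xi),
$$
and so $\E\Psi\le\sqrt{2(r_1+3\xi)}$. Taking $\xi$ small proves the assertion.

\paragraph{Part (c).}
In the simplex $\{t\in[0,\infty)^s:\sum_it_i=L\}$ choose a maximal set of points with mutual $\ell^1$-distances greater than 2. Project onto the first $s-1$ coordinates. The image of the simplex has volume $L^{s-1}/(s-1)!$, and an $\ell^1$-ball of radius 2 has volume $4^{s-1}/(s-1)!$. So we can select $\lceil(L/4)^{s-1}\rceil$ such points.

The corners $x=(e^{-t_i})_{i\le s}$ have $V(x)=v$, and $V(x\wedge x')\le v/e$ for $x\ne x'$. Hence the increments of $\sqrt N\Delta(\cP,\cdot)$ between them have variance at least $2v(1-1/e)$. Apply Lemma \ref{gauss}, and use the Sudakov--Fernique inequality to compare with independent normal variables of variance $v(1-1/e)$. In probability,
$$
\max_x\Delta(\cP,x)\ge\Big(\sqrt{2(1-1/e)\,v\log(L/4)}-o(1)\Big)\sqrt{s/N}.
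$$
Since $2(1-1/e)>1$, the proof is complete. \qed

\begin{thebibliography}{99}\small
\bibitem{ah} C. Aistleitner and M. Hofer. Probabilistic discrepancy bound for Monte Carlo point sets. \emph{Math. Comp.} 83 (2014).
\bibitem{ch} P. Carmona and Y. Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006).
\bibitem{ct} W.-K. Chen and S. Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. \emph{Comm. Math. Phys.} 386 (2021).
\bibitem{doerr} B. Doerr. A lower bound for the discrepancy of a random point set. \emph{J. Complexity} 30 (2014).
\bibitem{ams} A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49 (2021).
\bibitem{gk} D. Gamarnik and E. C. K{\i}z{\i}lda\u{g}. Algorithmic obstructions in the random number partitioning problem. \emph{Ann. Appl. Probab.} 33 (2023).
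\bibitem{gs} D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.} 45 (2017).
\bibitem{gb} M. Gnewuch. Bracketing numbers for axis-parallel boxes and applications to geometric discrepancy. \emph{J. Complexity} 24 (2008).
\bibitem{gpw} M. Gnewuch, H. Pasing and C. Wei{\ss}. A generalized Faulhaber inequality, improved bracketing covers, and applications to discrepancy. \emph{Math. Comp.} 90 (2021).
\bibitem{gsw} M. Gnewuch, A. Srivastav and C. Winzen. Finding optimal volume subintervals with $k$ points and calculating the star discrepancy are NP-hard problems. \emph{J. Complexity} 25 (2009).
\bibitem{gww} M. Gnewuch, M. Wahlstr\"om and C. Winzen. A new randomized algorithm to approximate the star discrepancy based on threshold accepting. \emph{SIAM J. Numer. Anal.} 50 (2012).
\bibitem{grs} R. L. Graham, B. L. Rothschild and J. H. Spencer. \emph{Ramsey Theory}. Second edition, Wiley, 1990.
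\bibitem{gue} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233 (2003).
\bibitem{hnww} S. Heinrich, E. Novak, G. W. Wasilkowski and H. Wo\'zniakowski. The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arith.} 96 (2001).
\bibitem{hs} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Comm. Pure Appl. Math.} 78 (2025).
\bibitem{hss} B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
\bibitem{led} M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.} 118 (1994).
\bibitem{shepp} L. A. Shepp. The joint density of the maximum and its location for a Wiener process with drift. \emph{J. Appl. Probab.} 16 (1979).
\bibitem{suz} K. Suzuki. Asymptotically optimal bracketing covers for anchored boxes with applications to star discrepancy. arXiv:2608.00899.
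\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{wil} D. Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. \emph{Proc. London Math. Soc.} 28 (1974).
\end{thebibliography}

\end{document}
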